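\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\parbold}[1]{\vspace{.4em}\noindent\textbf{#1}}

\title{Test-optional Policies: Short Proofs from\\ One Equation and One Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Garg (2021) ask when a college can use optional test scores without penalizing applicants who cannot take the test. In their Gaussian model, a college that sees who has access can do so by simulating the missing scores. When access is hidden, Bayesian estimation leads to strategic withholding, and their impossibility theorem says that a fair policy must ignore the test. We give short, self-contained proofs. One scalar equation settles the Bayesian equilibria in both settings, and the impossibility comes from the fact that a nonnegative gain with average zero must vanish.

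The impossibility theorem needs one qualification. We prove it for every latent skill fair policy, and for every observably fair policy that is either fixed in advance or deterministic on reported scores. For the remaining observably fair policies we show that it can fail as stated, but holds for expected estimates. With the same qualification, and for integrable estimates, the argument also proves Liu and Garg's conjecture on demographic fairness.
\end{abstract}

\section{Introduction}

\begin{quote}
[A]pplicants will not be penalized or put at a disadvantage if they choose not to submit SAT or ACT scores. (University of Southern California, as quoted by \citealp{dfk})
\end{quote}
Promises of this kind became common during the Covid-19 pandemic, when many applicants had no way to sit a test. \citet{lg} give them a precise meaning and ask whether a school can keep one while still making use of the scores it receives.

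Their main result is a dichotomy, stated in three theorems. If the school cannot see who has access to the test, Bayesian estimation induces withholding and is unfair (their Theorem~3.1), and a fair policy makes no use of scores (Theorem~3.2). If the school can see access, it obtains every available score and can be fair by sampling the missing ones (Theorem~4.4, which rests on their Lemma~4.1). The original proofs use six equilibrium arguments: two each for Theorem~3.1, Theorem~3.2 and Lemma~4.1, according to whether a student who takes the test has to report the result. \textit{How much of this case analysis does the dichotomy need?}

We replace the six arguments by two, each of which handles both reporting rules. The first is \textbf{an equation}. When scores are read at face value, as in the original proofs, Bayes' rule for students who send no score becomes
\begin{equation}\label{eq:cutoff}
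(1-p)\,u+p\,\bigl[\,\E(u-N)^+ +(\kappa-1)\varphi(u)\,\bigr]=0 .
\end{equation}
Here $u$ is a standardized cutoff, $p$ is the fraction of students with access, $N$ is standard normal with density $\varphi$, and $\kappa\ge1$ depends on the reporting rule. For $p<1$ there is exactly one root, which gives withholding. A school that sees access faces the case $p=1$. There is then no root, because the bracket is positive, and so everybody reports.

The second is \textbf{an average}. When access is hidden, a student who has it can pass for one who does not, so nobody's expected gain from access is negative. Fairness makes the average gain zero. Hence almost nobody gains. For the policies examined in the original proof, this is the whole argument. Three more lines on Gaussian noise show that, under any observably fair policy, the score has no effect on the expected estimate.

We prove all six numbered results of Liu and Garg and keep their numbering, with one necessary correction. Their Theorem~3.2 asserts that the score has no effect on the \emph{distribution} of the estimate. This can fail for an observably fair policy that both adapts to the students' strategies and randomizes on reported scores (Example~\ref{ex:counter}). We prove it in every other case. With the same exception, and for integrable estimates, we also prove it for demographic fairness, which they leave as a conjecture.

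Section~\ref{sec:model} sets out the model and our conventions for events of probability zero. Section~\ref{sec:hidden} treats hidden access, Section~\ref{sec:seen} treats observed access, and Section~\ref{sec:discussion} compares the arguments. Complete proofs are in the appendix.

\subsection*{Related work}

\parbold{Optional testing}
The model, the fairness notions, the re-sampling policy and the statements we reprove are due to \citet{lg}, who build on \citet{glm}. They observe that a student with access does at least as well as an identical student without it, and that any strategic advantage rules out fairness. Our averaging argument develops that observation, and uses it in place of their unraveling proof of Theorem~3.2. \citet{econcslib} reports a Lean formalization of their paper, from a workflow that follows the published proofs where possible. We have not examined that code, and make no claim about which qualifications it records. We know of no other proofs of the dichotomy. \citet{dfk} study a different model, in which a college under social pressure commits to a rule for imputing missing scores.

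\parbold{Economics of disclosure}
Full disclosure by a sender known to hold evidence is the unraveling result of \citet{grossman} and \citet{milgrom}. Cutoff equilibria for a sender who may lack evidence are due to \citet{dye} and \citet{jk}. For $\kappa=1$, equation~\eqref{eq:cutoff} is their equilibrium condition with a normal prior; see also \citet{adk}, and \citet{dks} for the view of disclosure as an option. Our observation is that the decision to \emph{take} the test obeys the same equation, with one extra nonnegative term. The step from a nonnegative gain with zero average to indifference is familiar from no-trade theorems \citep{ms}.

\parbold{Statistics}
The fact we use about Gaussian noise is the classical completeness of the normal location family, in the sense of \citet{ls}. We include its standard proof.

\section{Model}\label{sec:model}

We use the model of \citet{lg}, with lighter notation.

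\parbold{Students.}
A student has skill $q\sim\mathcal N(\mu,\sigma^2)$ and features $\theta_k=q+\epsilon_k$ for $k=1,\dots,K$, where $\epsilon_k\sim\mathcal N(0,\sigma_k^2)$. All variances are positive. The indicator $Z$ of access to the test has mean $p\in(0,1)$, and $q,Z,\epsilon_1,\dots,\epsilon_K$ are independent. Write $t=\theta_K$ for the score the student would get on the test, $\epsilon=\epsilon_K$ for its noise, and $w=(\theta_1,\dots,\theta_{K-1})$ for the other features.

Given $w$, skill is normal with a mean $m=m(w)$ and a variance $s^2$ that does not depend on $w$. Thus
\[
b(t):=\E[q\mid w,t]=m+\alpha(t-m),\qquad \alpha=\frac{s^2}{s^2+\sigma_K^2}\in(0,1).
\]

\parbold{School.}
The school sees $w$, and sees $t$ if the student reports it. A student who reports nothing is \emph{silent}. The school also sees $Z$ in Section~\ref{sec:seen}, but not in Section~\ref{sec:hidden}. An \emph{estimation function} turns what the school sees into a possibly random estimate $\tilde q$.

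A \emph{policy} specifies an estimation function, which may depend on the students' strategies. We call the policy \emph{committed} if it does not depend on them. The \emph{Bayesian optimal} policy $P_{BO}$ uses the posterior mean of $q$.

\parbold{Student decisions and equilibrium.}
A student with access takes the test if $y(w,q)=1$, and then reports the score if $x(w,t)=1$. The strategies $x,y$ are measurable and $\{0,1\}$-valued, and $X=Zyx$ indicates a report. Under \emph{optional reporting} both decisions are free. Under \emph{required reporting}, $x\equiv1$. All results below hold under both rules. A school that sees access may also impose $x\equiv y\equiv1$, and Section~\ref{sec:seen} covers that rule too.

\begin{definition}[Equilibrium]
An equilibrium consists of strategies $x,y$ and the estimation function that the policy prescribes for them, such that each free decision $x(w,t)$ or $y(w,q)$ maximizes the student's expected estimate.
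\end{definition}

\subsection*{What counts as fair?}

\begin{definition}[Fairness]
A policy is \textbf{latent skill fair}, \textbf{observably fair}, or \textbf{demographically fair} if, in every equilibrium, $\tilde q$ has the same law for $Z=1$ as for $Z=0$, respectively given $(w,q)$, given $w$, or unconditionally.
\end{definition}

Since $Z$ is independent of $(w,q)$, each notion implies the next.

\begin{definition}[Ignoring the test]
A policy is \textbf{test-blank} if, in every equilibrium, the law of $\tilde q$ given $(w,t)$ equals its law given $w$. It is \textbf{test-blank in mean} if, in every equilibrium, $\E[\tilde q\mid w,t]=\E[\tilde q\mid w]$.
\end{definition}

\subsection*{Discussion}

Three points are left implicit in the original model.

First, equalities of conditional laws hold almost surely, and we disregard the choice of the single indifferent type at a cutoff.

Second, every action open to a student must give that student an integrable estimate, so that actions can be compared. There is one exception. If silence has probability zero, Bayes' rule does not apply, and a Bayesian school may give it any value in $[-\infty,\infty)$. This arises only when access is observed. The value $-\infty$ is needed for full reporting to be an equilibrium, because $b$ is unbounded below.

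Third, the posterior mean after a report has two readings. Liu and Garg compute with the \emph{face-value} reading, in which a score $t$ earns $b(t)$. Their description of the model also allows the school to learn from the decision to take the test. In this \emph{selection-aware} reading, a score earns $\E[q\mid w,t,\,y(w,q)=1]$ if reports have positive probability given $w$; otherwise we let it earn $b(t)$. Our results hold under both readings unless we say otherwise.

\section{When the school cannot see access}\label{sec:hidden}

Here a silent student with access looks exactly like a student without it. We begin with what this does to Bayesian estimation.

\begin{restatable}[Strategic withholding]{thm}{thmwithhold}\label{thm:withhold}
Let access be hidden and let the policy be $P_{BO}$. An equilibrium exists. In every equilibrium and for every $w$, students with access behave as follows.
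\begin{itemize}
\item Under optional reporting, all take the test, and they report exactly when $t$ is at least some finite cutoff.
\item Under required reporting, they take the test exactly when $q$ is at least some finite cutoff.
\end{itemize}
In particular, a positive fraction of them are silent. The policy fails all three fairness notions. Under the face-value reading, the equilibrium is unique.
\end{restatable}

The proof starts from the estimate $c$ given to silence. At face value, a student compares $c$ with $b(t)$ under one rule and with $b(q)$ under the other. The best response is therefore a cutoff, and Bayes' rule becomes equation~\eqref{eq:cutoff}.

We next turn to arbitrary policies.

\begin{restatable}[Fairness impossibility]{thm}{thmimpossible}\label{thm:impossible}
Let access be hidden. Let $P$ be latent skill fair, or observably fair, or demographically fair with $\E|\tilde q|<\infty$ in every equilibrium. Then $P$ is test-blank in mean. Moreover, $P$ is test-blank if any one of the following holds:
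\begin{itemize}
\item[(a)] $P$ is latent skill fair;
\item[(b)] $P$ is committed;
\item[(c)] $P$ gives a deterministic estimate to each student who reports a score.
\end{itemize}
\end{restatable}

Apart from policies that ignore the score, the original proof considers those that give $b(t)$ to a reporter and a lottery, say with mean $c$, to a silent student. These belong to case~(c), and for them the average alone suffices. The expected gain from access is $\E[(b(t)-c)^+\mid w,q]$ under optional reporting and $(b(q)-c)^+$ under required reporting. Both have positive average, so no equilibrium is fair.

Cases (a) and (b) allow arbitrary randomization, while (a) and (c) allow arbitrary dependence on the strategies. Outside the three cases, the conclusion about means cannot be strengthened to one about laws.

\begin{example}\label{ex:counter}
Let $\xi$ be an independent fair random sign. Give a reporter the estimate $\xi\,\ind\{t>0\}$. Give a silent student $\xi$ with probability $\Pr(t>0\mid w,X=1)$, and $0$ otherwise. (Take this probability to be $0$ if reports have probability zero given $w$.)

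Every lottery has mean zero, so all strategies form equilibria. In each of them, reporters and silent students with the same $w$ have the same law of $\tilde q$, so the policy is observably fair. Yet when all students with access report,
\[
\Pr(\tilde q\ne0\mid w,t)=p\,\ind\{t>0\}+(1-p)\Pr(t>0\mid w),
\]
which depends on $t$. The policy is not test-blank.
\end{example}

\section{When the school can see access}\label{sec:seen}

The students with access now form a separate population, in which the fraction with access is $1$.

\begin{restatable}[Strategy-proofness]{lem}{lemreport}\label{lem:report}
Let access be observed, and let students with access receive Bayesian optimal estimates. Then $x\equiv y\equiv1$ are the unique equilibrium strategies. Where silence is permitted, they are supported by valuing it at $-\infty$ for these students.
\end{restatable}

At face value, any finite estimate for silence would give a root of \eqref{eq:cutoff} with $p=1$, and there is none.

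\subsection{Full reporting does not give fairness}

\begin{restatable}{prop}{proplatent}\label{prop:latent}
Let access be observed. No policy that gives Bayesian optimal estimates to students with access is latent skill fair.
\end{restatable}

\begin{restatable}{prop}{propbayes}\label{prop:bayes}
Let access be observed. Then $P_{BO}$ is neither observably nor demographically fair. Moreover, any observably fair policy that never randomizes is test-blank.
\end{restatable}

The first proposition follows by comparing conditional means, and the unfairness in the second by comparing variances.

\subsection{Fairness by re-sampling}

\begin{definition}[Re-sampling policy of Liu and Garg]
The policy $P_S$ gives Bayesian optimal estimates to students with access. For a student without access, it makes a fresh draw $t'$ from the law of $t$ given $w$ and sets $\tilde q=b(t')$.
\end{definition}

\begin{restatable}{thm}{thmsample}\label{thm:sample}
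Let access be observed. Then $P_S$ is observably and demographically fair, and it is not test-blank.
\end{restatable}

Once everyone reports, the two groups receive the same function of identically distributed inputs. No distribution has to be computed.

\section{Discussion}\label{sec:discussion}

Consider the policies that are committed or deterministic on reported scores. By Theorem~\ref{thm:impossible}, Proposition~\ref{prop:bayes} and Theorem~\ref{thm:sample}, one of them is observably fair without being test-blank if and only if the school sees access and may randomize. This is the dichotomy of Liu and Garg.

Most of the saving comes from describing an equilibrium by the value of silence. Lemma~\ref{lem:cutoff} then replaces the exclusion of the all-report and none-report profiles, four monotonicity arguments, two fixed-point arguments, and the two unraveling arguments for observed access. The average replaces the two unraveling arguments for hidden access. Lemma~\ref{lem:complete}, the treatment of cases (a)--(c), and Appendix~\ref{app:aware} are needed only for situations that the original statements include but the original proofs do not treat.

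\parbold{The role of Gaussian noise}
For arbitrary policies, some fact like Lemma~\ref{lem:complete} is unavoidable. Suppose that reporting is required and that $\epsilon$ is instead uniform on $[-\frac12,\frac12]$. Give reporters the fractional part of $t$, and give silent students a uniform draw from $[0,1]$. Given $(w,q)$, either action yields a uniform estimate. This policy satisfies (a), (b) and (c), but it is not even test-blank in mean.

\appendix
\section{Proofs}

\subsection{The equation}\label{app:equation}

This subsection uses the face-value reading; Appendix~\ref{app:aware} supplies the other. Condition on $w$, and subtract $m$ from skills, scores and estimates, so that $b(t)=\alpha t$. Put
\[
(S,\kappa)=(t,1)\ \text{ under optional reporting},\qquad
(S,\kappa)=(q,1/\alpha)\ \text{ under required reporting}.
\]
In both cases $\kappa\ge1$ and $\E[q\mid S]=\kappa\alpha S$. Write $S=vN$ with $v>0$ and $N$ standard normal. None of $\alpha,\kappa,v$ depends on $w$.

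\begin{lem}\label{lem:cutoff}
Let a fraction $p\in(0,1]$ of students have access, and let silence earn the finite estimate $c=\alpha vu$. The best response is $X=Z\,\ind\{N\ge u\}$, with $y\equiv1$ under optional reporting. Given this response, $c=\E[q\mid X=0]$ if and only if $u$ solves \eqref{eq:cutoff}. That equation has exactly one root if $p<1$, and none if $p=1$.
\end{lem}

\begin{proof}
Under optional reporting, taking the test is worth $\E[\max(\alpha t,c)\mid q]>c$. So everyone with access takes it, and reports when $\alpha t\ge c$. Under required reporting, taking the test is worth $\alpha q$. In either case a student with access reports when $\alpha S\ge c$, that is, when $N\ge u$.

Silence thus has positive probability, and $c=\E[q\mid X=0]$ says that $\E[(c-q)(1-X)]=0$. Splitting according to $Z$ gives
\[
\frac{\E[(c-q)(1-X)]}{\alpha v}=(1-p)\,u+p\,\E\bigl[(u-\kappa N)\,\ind\{N<u\}\bigr].
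\]
This is the left side of \eqref{eq:cutoff}, because $\E[N\ind\{N<u\}]=-\varphi(u)$.

The bracket in \eqref{eq:cutoff} is positive, so there is no root if $p=1$ or $u\ge0$. On $(-\infty,0]$ the bracket is continuous and increasing. For $p<1$, the left side therefore increases strictly and continuously on that interval, from $-\infty$ to a positive value.
\end{proof}

\thmwithhold*

\begin{proof}[Proof of Theorem~\ref{thm:withhold}]
Silence has probability at least $1-p$, so it earns the finite estimate $\E[q\mid X=0]$. By Lemma~\ref{lem:cutoff} there is exactly one equilibrium, and it has the stated form. For every $w$, the mean estimate with access exceeds the mean estimate without access by the same constant $\alpha v\,\E(N-u)^+>0$. So the unconditional means, which are finite, differ. Demographic fairness fails, and with it the two stronger notions.
\end{proof}

\lemreport*

\begin{proof}[Proof of Lemma~\ref{lem:report}]
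If $x\equiv y\equiv1$ is imposed, there is nothing to prove. Otherwise apply Lemma~\ref{lem:cutoff} with $p=1$ to the students with access. A finite $c$ would give silence positive probability, and Bayes' rule would then give a root of \eqref{eq:cutoff}. Hence $c=-\infty$, and every student strictly prefers to take the test and report. Conversely, these strategies give silence probability zero, so together with $c=-\infty$ they form an equilibrium.
\end{proof}

\subsection{The average}

\begin{lem}[Completeness]\label{lem:complete}
Let $h:\R\to\R$ be measurable, with $\E|h(a+\epsilon)|<\infty$ for every real $a$. If $\E\,h(a+\epsilon)=0$ for a set of $a$ of positive Lebesgue measure, then $h=0$ almost everywhere.
\end{lem}

\begin{proof}
The integral $H(z)=\int h(t)\,e^{-t^2/(2\sigma_K^2)}e^{zt}\,dt$ converges absolutely for every real $z$, so it defines an entire function. It vanishes at $a/\sigma_K^2$ for uncountably many $a$, hence everywhere. On the imaginary axis it is the Fourier transform of $h(t)e^{-t^2/(2\sigma_K^2)}$, so $h=0$ almost everywhere.
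\end{proof}

\thmimpossible*

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
Fix an equilibrium. Let $\nu_w$ be the lottery given to a silent student, and $c(w)$ its mean. Let $\lambda_{w,t}$ be the lottery that a test taker with score $t$ receives after the reporting decision. Given $(w,q,t,Z)$, the law of $\tilde q$ is $\lambda_{w,t}$ if $Zy=1$ and $\nu_w$ otherwise. For a measurable $\psi$ of at most linear growth, put
\[
h_\psi(w,t)=\int\psi\,d\lambda_{w,t}-\int\psi\,d\nu_w .
\]
The gain from access, as measured by $\psi$, is
\[
\Delta_\psi:=\E[\psi(\tilde q)\mid w,q,Z=1]-\E[\psi(\tilde q)\mid w,q,Z=0]
= y(w,q)\,\E[h_\psi\mid w,q].
\]
Observable fairness gives $\E[\Delta_\psi\mid w]=0$, and demographic fairness with $\E|\tilde q|<\infty$ gives $\E\Delta_\psi=0$. So under each hypothesis, with all relations understood almost surely,
\begin{equation}\label{eq:average}
\Delta_\psi\ge0\quad\Longrightarrow\quad\Delta_\psi=0\quad\Longrightarrow\quad y\,h_\psi=0 .
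\end{equation}
The second implication is Lemma~\ref{lem:complete}, applied to $h_\psi(w,\cdot)$ for almost every $w$ at which a positive fraction of students take the test.

A student takes the test only if doing so is at least as good as silence, so $\Delta_{\id}\ge0$, where $\id$ is the identity. By \eqref{eq:average}, $\Delta_{\id}=0$ and
\[
\E[\tilde q\mid w,q,t,Z]=c(w)+Zy\,h_{\id}=c(w).
\]
Thus $P$ is test-blank in mean.

To show that $P$ is test-blank, it suffices to show that $\lambda_{w,t}=\nu_w$ almost surely on $\{y=1\}$.

\parbold{Case (a).}
Let $\psi=\ind_{(-\infty,r]}$ with $r$ rational. Latent skill fairness says that $\Delta_\psi=0$, so $y\,h_\psi=0$ by \eqref{eq:average}. These countably many functions determine a law.

\parbold{Case (b).}
Take the same functions $\psi$. Let $B$ be any measurable set of pairs $(w,q)$ inside $\{\Delta_{\id}=0\}$, which has probability one. The test takers in $B$ are indifferent and the policy is committed, so having them skip the test gives another equilibrium with the same lotteries. Demographic fairness holds in both equilibria, and subtracting gives $\E[\Delta_\psi\ind_B]=0$. Since $B$ is arbitrary, $\Delta_\psi=0$. Conclude as in (a).

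\parbold{Case (c).}
Where $x=0$, we have $\lambda_{w,t}=\nu_w$ by definition. Where $y=x=1$, the lottery $\lambda_{w,t}$ is a point mass, and it sits at $c(w)$ because $y\,h_{\id}=0$. Take the strictly concave function $\psi(z)=-\sqrt{1+z^2}$. Jensen's inequality gives $y\,h_\psi\ge0$, so $y\,h_\psi=0$ by \eqref{eq:average}. Where $y=x=1$, equality in Jensen's inequality forces $\nu_w$ to be that same point mass.
\end{proof}

\subsection{Consequences of full reporting}

Under the hypothesis of Lemma~\ref{lem:report}, an equilibrium exists, and in every equilibrium each student with access receives $b(t)$. We use this in the next three proofs.

\proplatent*

\begin{proof}[Proof of Proposition~\ref{prop:latent}]
Given $(w,q)$, the mean estimate with access is $b(q)$, which increases strictly with $q$. The law of the estimate without access does not depend on $q$.
\end{proof}

\propbayes*

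\begin{proof}[Proof of Proposition~\ref{prop:bayes}]
Under $P_{BO}$, the two groups receive $b(t)$ and $m=\E[b(t)\mid w]$. Their variances differ by $\E\Var(b(t)\mid w)>0$, so demographic fairness fails, and hence so does observable fairness.

A policy that never randomizes gives one value to all students with features $w$ and no access. If it is observably fair, students with features $w$ and access receive that value almost surely, whatever their score.
\end{proof}

\thmsample*

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
The two groups receive $b(t)$ and $b(t')$, and $t$ and $t'$ have the same law given $w$. This is observable fairness, which implies demographic fairness. Finally, $\E[\tilde q\mid w,t]=p\,b(t)+(1-p)m$ increases strictly with $t$.
\end{proof}

\subsection{The selection-aware reading}\label{app:aware}

Only the proofs of Theorem~\ref{thm:withhold} and Lemma~\ref{lem:report} depend on the reading. Normalize as in Appendix~\ref{app:equation}. Let $A$ be the set of skills that take the test, $g(t)$ the estimate for a reported score, and $c$ the estimate for silence. If reports have positive probability, $g(t)$ is the mean of $\mathcal N(\alpha t,\rho^2)$ conditioned on $A$, where $\rho^2=\alpha\sigma_K^2$. Then $g'(t)=\Var(q\mid t,\,q\in A)/\sigma_K^2>0$. Otherwise $g=b$. So $g$ is always strictly increasing, and $g=b$ if $A$ is empty or all of $\R$.

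\parbold{Cases in which nothing changes.}
If $c=-\infty$, everyone with access takes the test. The same holds under optional reporting with finite $c$: either some score is worth reporting or $g=b$, so $g(t)>c$ for all large $t$. In these cases $g=b$, and the equilibria are exactly those found above. It remains to consider required reporting with finite $c$.

\parbold{Cutoffs.}
The value $V(a)=\E\,g(a+\epsilon)$ of testing at skill $a$ increases strictly, so $A$ is closed upward. If $A$ were empty or all of $\R$, then $V(a)=\alpha a$ would take values on both sides of $c$, a contradiction. So $A$ is a half-line with a finite endpoint $\tau$, as Theorem~\ref{thm:withhold} claims. If access is observed, then $c=\E[q\mid q<\tau]<\tau<g(t)$ for all $t$, and the silent students would prefer to take the test. This contradiction proves Lemma~\ref{lem:report}.

\parbold{Existence and unfairness with hidden access.}
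Write $g_\tau,V_\tau,c_\tau$ for the quantities induced by $A=[\tau,\infty)$. The truncated mean $\ell=\E[N\mid N\ge a]$ satisfies $\ell\ge a^+$ and $1-\ell(\ell-a)=\Var(N\mid N\ge a)\ge0$. Hence $(\ell-a^+)^2\le\ell(\ell-a)\le1$, and rescaling gives
\[
0\le g_\tau(t)-\max(\tau,\alpha t)\le\rho .
\]
It follows that $V_\tau(\tau)$ tends to $\pm\infty$ as $\tau\to\pm\infty$, and that it is continuous in $\tau$ by dominated convergence. Meanwhile $c_\tau=\E[q\mid X=0]$ is continuous, and $|c_\tau|\le\E|q|/(1-p)$. So $V_\tau(\tau)=c_\tau$ for some $\tau$. Since $V_\tau$ is strictly increasing, using this normalized cutoff at every $w$ gives an equilibrium. In it, access raises the mean estimate by $\E(V_\tau(q)-c_\tau)^+>0$, so all three fairness notions fail. \qed

\end{document}
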